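# Robust Duality and the Topology of Active Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust duality ("primal worst equals dual best") has been characterized through normal cones and conjugate functions, but these characterizations do not show which uncertainty models have the property. We give a topological answer for strictly feasible conical convex programs in $n\le\infty$ variables, with a closed cone with nonempty interior, continuous constraint data and a compact uncertainty set. Robust duality holds if, at every boundary point of the robust feasible set, the set of active scenarios has no reduced cohomology up to degree $n-2$. If the uncertainty set is convex and the constraint is concave in the parameter, the converse is also true: robust duality for all linear objectives throughout an open set of nominal data forces this condition. In that setting we obtain explicit criteria for robust duality to hold for all strictly feasible nominal data. They cover finite systems of inequalities, real matrix inequalities and best approximation. For $n\ge3$ they classify all ellipsoidal uncertainty models in linear, second-order cone and real semidefinite programming.

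**Keywords.** Robust duality, optimistic dual, coupled uncertainty, acyclic sets, skeleta of convex sets, best approximation.

## 1 Introduction

Let $X\neq\{0\}$ and $Y$ be real Hausdorff locally convex spaces, and put $n:=\dim X\le\infty$. We study the uncertain programs

$$(P_u)\qquad \inf\{f(x): x\in S,\ g_u(x)\in -C\},\qquad u\in\mathcal U,$$

where $S\subseteq X$ is convex and $f$ is proper and convex. Throughout the paper we assume that:

- $C\subsetneq Y$ is a closed convex cone with nonempty interior;
- $\mathcal U$ is a nonempty compact Hausdorff space;
- $(x,u)\mapsto g_u(x)$ is continuous, and each $g_u$ is $C$-convex.

The robust counterpart and the optimistic dual are

$$(RP)\qquad \inf\{f(x):x\in S\cap A\},\qquad A:=\{x\in X: g_u(x)\in -C\ \ \forall u\in\mathcal U\},$$

$$(ODP)\qquad \sup_{(u,y^*)\in\mathcal U\times C^*}\ \inf_{x\in S}\{f(x)+\langle y^*,g_u(x)\rangle\}.$$

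A *Slater point* is an $x_0$ with $g_u(x_0)\in-\operatorname{int}C$ for all $u$. For a family $g$ with a Slater point, we say that *robust duality holds* if $\inf(RP)=\max(ODP)$ for all $f$ and $S$ such that $S\cap\operatorname{dom}f$ contains a Slater point. The robust value is then always certified by a single scenario.

The classical sufficient condition is that the constraints be scalar and that each be concave in its own independent parameter. It goes back to Ben-Tal and Nemirovski [5] and Beck and Ben-Tal [4]; see also [11, 21]. For general cones and coupled parameters, Boţ, Jeyakumar and Li [6] characterized robust duality by a *robust basic constraint qualification*. Characterizations by epigraphs of conjugates and by $\varepsilon$-subdifferentials appear in [11, 8]. These conditions are exact, but to verify them one must in effect produce a single-scenario multiplier for every objective. For two-stage linear programs, the related questions of when static or affine decision rules are exact are treated in [19, 14].

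A small example shows what a structural answer has to detect. Take the constraint

$$\|b(x)+u\|\le t(x),\qquad u\in\mathbb R^m,\ \|u\|\le1,$$

with $b$ and $t$ affine on $\mathbb R^n$. Let $n=m+1$, $b(x)=(x_1,\dots,x_m)$ and $f(x)=t(x)=x_n$. The robust value is $1$, while every instance has value $0$. At the robust solution, the scenarios that make the constraint tight form the sphere $S^{m-1}$. If $n\le m$, the same sphere can occur, but we shall see that no strictly feasible choice of data produces a gap.

Our aim is to show that such holes are the only obstruction. For $x\in\operatorname{bd}A$, let

$$\mathcal U(x):=\{u\in\mathcal U: g_u(x)\in-\operatorname{bd}C\}$$

be the set of *active scenarios*. With $\tilde H$ denoting reduced Čech cohomology over $\mathbb Q$, we introduce the *Acyclicity Condition*

$$(AC)\qquad \tilde H^j(\mathcal U(x))=0\quad\text{for all }x\in\operatorname{bd}A\text{ and }0\le j\le n-2 .$$

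For $n=2$ it says that the active sets are connected. It involves no multipliers, subdifferentials or conjugates.

Given a Slater point, $(AC)$ implies robust duality, with no convexity assumption on the parameter (Theorem 2). The main result is the converse (Theorem 5). Call the uncertainty *concave* if $\mathcal U$ is a compact convex subset of a Hausdorff locally convex space and $u\mapsto\langle y^*,g_u(x)\rangle$ is concave for all $x\in X$ and $y^*\in C^*$. This includes affine dependence on a compact convex set, however the constraints are coupled. For concave uncertainty, robust duality holds throughout an open set of strictly feasible nominal data if and only if $(AC)$ does. The two properties are therefore equivalent outside a nowhere dense set of such data.

The sufficiency proof is a fixed point argument in the tradition of Eilenberg and Montgomery [9] and Debreu [7]. The necessity proof has two steps. The first shows that low-dimensional faces of a multiplier set are realized by single scenarios. It adapts an idea from the theory of sets with convex projections [2, 3]. The second passes from faces to cohomology, and is a higher-dimensional counterpart of the Larman–Rogers theorem on the connectivity of the 1-skeleton of a convex body [13]. To our knowledge, the necessity of $(AC)$ and the resulting classifications are new.

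Section 2 collects the tools, and Section 3 proves the characterization. Section 4 makes it explicit for the standard cones. Section 5 returns to the best approximation problem of [6].

## 2 Preliminaries: Convexity and Cohomology

Dual spaces carry their weak* topologies. Fix $e\in\operatorname{int}C$ and let

$$B:=\{y^*\in C^*:\langle y^*,e\rangle=1\}.$$

This base of the dual cone $C^*$ is convex, compact and equicontinuous, so the pairing is continuous on $B\times Y$. The functions

$$\gamma_u(x):=\max_{y^*\in B}\langle y^*,g_u(x)\rangle,\qquad \gamma(x):=\max_{u\in\mathcal U}\gamma_u(x)$$

are convex in $x$ and continuous in all variables. We have $A=\{\gamma\le0\}$, and we put $A_u:=\{\gamma_u\le0\}$. If there is a Slater point, then $\operatorname{int}A=\{\gamma<0\}$ and $\operatorname{int}A_u=\{\gamma_u<0\}$. In that case, for $x\in\operatorname{bd}A$, the set

$$E(x):=\{(u,y^*)\in\mathcal U\times B:\langle y^*,g_u(x)\rangle=0\}$$

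is nonempty and compact, and its projection to $\mathcal U$ is $\mathcal U(x)$. We denote its projection to $B$ by $M(x)$, and put $K(x):=\overline{\operatorname{conv}}\,M(x)$.

For a point $p$ of a convex set $K$, let

$$L_K(p):=\{w: p\pm\varepsilon w\in K\text{ for some }\varepsilon>0\}.$$

This linear space has the dimension of the smallest face of $K$ containing $p$. The *$k$-skeleton* of $K$ is $\operatorname{skel}_kK:=\{p:\dim L_K(p)\le k\}$. Suppose that $K$ is compact and $\pi$ is continuous and linear. Each nonempty fibre $K\cap\pi^{-1}(p')$ has an extreme point $p$, and for such a point

$$\pi\text{ maps }L_K(p)\text{ injectively into }L_{\pi K}(p').\tag{1}$$

In particular, $\operatorname{skel}_k\pi K\subseteq\pi(\operatorname{skel}_kK)$.

A space is *$k$-acyclic* if it is nonempty and $\tilde H^j$ vanishes for $0\le j\le k$. Nonempty compact convex sets are $k$-acyclic for every $k$. We use four standard facts; for the first three see [18, Chapter 6].

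**(T1)** *Vietoris–Begle theorem.* A continuous surjection between compact Hausdorff spaces with $k$-acyclic fibres induces cohomology isomorphisms in degrees at most $k$.

**(T2)** *Alexander duality.* If $Q$ is a nonempty proper compact subset of $S^{m-1}$, then $\tilde H_j(S^{m-1}\setminus Q)\cong\tilde H^{m-2-j}(Q)$.

**(T3)** *Continuity and tautness.* Let $M$ be a compact subset of a Hausdorff locally convex space. Every cohomology class on $M$ is the pullback, under some continuous linear map $\pi_0$ into a Euclidean space, of a class on an open neighbourhood of $\pi_0M$.

**(T4)** Let $0\le r\le m-2$. Let $N$ be a compact set of boundary points of a convex body in $\mathbb R^m$, at each of which the normal cone has dimension at least $m-r$. Then $\tilde H^j(N)=0$ for $j>r$. Indeed, $N$ has $\sigma$-finite $r$-dimensional Hausdorff measure by the Anderson–Klee theorem ([1]; see [17, Section 2.2]), so its covering dimension is at most $r$ [10, Chapter VII].

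If there is a Slater point, ordinary Lagrange duality identifies the normal cone $N_{A_u}(x)$ with the union of the sets $\partial(y^*\circ g_u)(x)$ over all $y^*\in C^*$ with $\langle y^*,g_u(x)\rangle=0$. The qualification of [6], taken with $S=X$, then reads

$$(RBCQ)\qquad N_A(x)=\bigcup_{u\in\mathcal U}N_{A_u}(x)\qquad\forall x\in A .$$

We need the following variant of [6, Theorem 5].

**Proposition 1** *Let $g$ have a Slater point. The following are equivalent:*

(i) *$(RBCQ)$ holds.*

(ii) *Every polytope in $X$ that meets $\operatorname{int}A_u$ for each $u$ also meets $\operatorname{int}A$.*

(iii) *Robust duality holds.*

(iv) *$\inf(RP)=\max(ODP)$ for $S=X$ and every continuous linear $f$.*

**Proof.** "(i) ⇒ (ii)." Let $x_0$ be a Slater point, and let the polytope $D$ miss $\operatorname{int}A$. By continuity, for some $t\in(0,1]$ the minimum of $\gamma$ on $D_t:=x_0+t(D-x_0)$ is zero. Let it be attained at $\bar x$. A functional $x^*\ne0$ separating $A$ from $D_t$ lies in $N_A(\bar x)$, hence in some $N_{A_u}(\bar x)$. So $\operatorname{int}A_u$ misses $D_t$. Being convex and containing $x_0$, it also misses $D$.

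"(ii) ⇒ (iii)." By weak duality we may assume that $\alpha:=\inf(RP)$ is finite. The convex set $L:=\{x\in S:f(x)<\alpha\}$ misses $A$. If $L$ met every $\operatorname{int}A_u$, then by compactness of $\mathcal U$ so would a polytope in $L$, contrary to (ii). Hence $L\cap\operatorname{int}A_u=\emptyset$ for some $u$. Moving slightly towards a Slater point in $S\cap\operatorname{dom}f$ shows that $L\cap A_u=\emptyset$ as well. Thus $\inf(P_u)=\alpha$, and Lagrange duality for $(P_u)$ supplies $y^*$.

"(iii) ⇒ (iv)" is immediate. For "(iv) ⇒ (i)", let $x^*\in N_A(\bar x)$ and take $f=-x^*$. If $(u,y^*)$ solves $(ODP)$, then $x^*\in N_{A_u}(\bar x)$. The opposite inclusion in $(RBCQ)$ always holds. ■

## 3 An Acyclicity Condition for Robust Duality

We start with sufficiency.

**Theorem 2** *If $g$ has a Slater point and satisfies $(AC)$, then robust duality holds.*

**Proof.** Let $x_0$ be a Slater point, and suppose that $(RBCQ)$ fails. Then there are $\bar x\in\operatorname{bd}A$ and $0\neq x^*\in N_A(\bar x)$ such that $x^*$ belongs to no $N_{A_u}(\bar x)$. Let

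$$\Pi:=\{x:\langle x^*,x-\bar x\rangle=0\}.$$

Each $A_u$ contains a point strictly on the opposite side of $\Pi$ from $x_0$. Hence each $\operatorname{int}A_u$ meets $\Pi$.

By compactness there are $p_1,\dots,p_l\in\Pi$ such that the open sets $\{u:\gamma_u(p_i)<0\}$ cover $\mathcal U$. Take a subordinate partition of unity $(\chi_i)$ and put $s(u):=\sum_i\chi_i(u)p_i$. Then $s$ is continuous, and $\gamma_u(s(u))<0$ for all $u$.

Let $D$ be a closed Euclidean ball in the affine hull of the $p_i$ that contains them in its relative interior. Its dimension $d$ is finite and at most $n-1$. Since $D$ misses $\operatorname{int}A$, each segment $[x_0,p]$ with $p\in D$ meets $\operatorname{bd}A$ in exactly one point $r(p)$. The map $r$ is continuous, because the gauge of $A-x_0$ is. Consider the compact set

$$T:=\{(p,u)\in D\times\mathcal U: \gamma_u(r(p))=0\}$$

and its projection $\pi:T\to D$. The fibres of $\pi$ are the sets $\mathcal U(r(p))$, which are $(d-1)$-acyclic by $(AC)$.

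Every $(p,u)\in T$ satisfies $p\ne s(u)$. Otherwise $\gamma_u$ would be negative on all of $[x_0,p]$, including at $r(p)$. This rules out $d=0$.

For $d\ge1$, let $\partial D$ be the boundary sphere of $D$. Let $\rho(p,u)\in\partial D$ be the point where the ray from $s(u)$ through $p$ leaves $D$. The map $\rho:T\to\partial D$ is continuous and agrees with $\pi$ on $T_0:=\pi^{-1}(\partial D)$. Therefore

$$\pi^*:\tilde H^{d-1}(\partial D)\to\tilde H^{d-1}(T_0)$$

factors through $\tilde H^{d-1}(T)$. By (T1), this map is an isomorphism of nonzero groups, while $\tilde H^{d-1}(T)\cong\tilde H^{d-1}(D)=0$. This is a contradiction. ■

**Remark 1** Suppose that $C=\mathbb R^m_+$, that $\mathcal U$ is a product of compact convex sets $\mathcal U_i$, and that the $i$-th constraint depends only on $u_i$ and is concave in it. Then one scenario maximizes all constraints at $x$, and $\mathcal U(x)$ is star-shaped about that scenario. Under our standing assumptions, Theorem 2 thus contains the classical constraint-wise result. In particular it contains [6, Theorem 6].

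For the converse we let the nominal data vary. Let $\mathcal H$ be the space of continuous affine maps $h:X\to Y$. Give it any vector topology for which the evaluations $h\mapsto h(x)$ are continuous, for example the norm topology when $X$ and $Y$ are normed. Write $g+h$ for the family $(g_u+h)_{u\in\mathcal U}$, and let $\mathcal H_0$ be the open set of those $h$ for which $g+h$ has a Slater point.

The link between duality and topology is the *Face Condition*

$$(FC)\qquad \operatorname{skel}_kK(x)\subseteq M(x)\quad\text{for all }x\in\operatorname{bd}A\text{ and all integers }0\le k<n .$$

For $x\in A$, the function $\langle\cdot,g_u(x)\rangle$ is nonpositive on $B$. If it vanishes at a relative interior point of a finite-dimensional face of $K(x)$, it vanishes on the whole face. So $(FC)$ says that each face of dimension less than $n$ is active for a single scenario.

**Proposition 3** *Let $\mathcal O\subseteq\mathcal H_0$ be open. If robust duality holds for $g+h$ for every $h\in\mathcal O$, then all these families satisfy $(FC)$.*

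**Proof.** Absorbing $h$ into $g$, we may assume that $0\in\mathcal O$ and prove $(FC)$ for $g$. Fix $\bar x\in\operatorname{bd}A$, $k<n$ and $\bar y^*\in\operatorname{skel}_kK(\bar x)$.

*Step 1: lifting $\bar y^*$.* The function

$$\Gamma(x,y):=\max_{(u,y^*)\in\mathcal U\times B}\langle y^*,g_u(x)+y\rangle$$

is continuous and convex on $X\times Y$. By the formula for the subdifferential of a maximum over a compact index set [20, Section 2.4],

$$Z:=\partial\Gamma(\bar x,0)=\overline{\operatorname{conv}}\,\{(x^*,y^*):(u,y^*)\in E(\bar x),\ x^*\in\partial(y^*\circ g_u)(\bar x)\}.$$

This set is compact and projects onto $K(\bar x)$. Choose an extreme point $\bar z=(\bar x^*,\bar y^*)$ of the fibre over $\bar y^*$. Since $Z$ lies in the hyperplane $\langle y^*,e\rangle=1$,

$$V:=L_{\mathbb R_+Z}(\bar z)=\mathbb R\bar z+L_Z(\bar z).$$

By (1), and because the $Y^*$-components of $L_Z(\bar z)$ annihilate $e$, the projection to $Y^*$ is injective on $V$. Also $d:=\dim V\le k+1\le n$.

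*Step 2: perturbing the linear part.* Choose linearly independent $x_1^*,\dots,x_d^*\in X^*$, and choose $y_1,\dots,y_d\in Y$ separating the points of $\Pr_{Y^*}V$. Put $Rx:=\sum_i\langle x_i^*,x\rangle y_i$. The map $(x^*,y^*)\mapsto y^*\circ R$ is injective on $V$. Hence so is

$$(x^*,y^*)\mapsto x^*+t\,y^*\circ R$$

for all but finitely many $t$. Take such a $t$ so small that $tR(\cdot-\bar x)\in\mathcal O$, and add this map to $g$. The point $\bar x$ remains a boundary point with the same $M(\bar x)$. The objects $Z$, $\bar z$ and $V$ are transformed by the isomorphism $(x^*,y^*)\mapsto(x^*+t\,y^*\circ R,\,y^*)$. We may therefore assume that the projection to $X^*$ is also injective on $V$.

*Step 3: $\bar y^*$ is an extreme multiplier.* Let

$$v(y):=\inf\{-\langle\bar x^*,x\rangle:\Gamma(x,y)\le0\}.$$

As $\Gamma$ takes negative values, the normal cone to $\{\Gamma\le0\}$ at $(\bar x,0)$ is $\mathbb R_+Z$. It follows that $v(0)=-\langle\bar x^*,\bar x\rangle$ and

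$$\partial v(0)=\{y^*:(\bar x^*,y^*)\in\mathbb R_+Z\}\ni\bar y^*.$$

If $\bar y^*\pm w\in\partial v(0)$, then $(0,w)\in V$, so $w=0$ by Step 2. Thus $\bar y^*$ is an extreme point of $\partial v(0)$.

*Step 4: perturbing the constant part.* Let $\Lambda$ be the set of those $y^*\in C^*$ for which some $u\in\mathcal U$ satisfies

$$-\langle\bar x^*,x\rangle+\langle y^*,g_u(x)\rangle\ge v(0)\qquad\forall x\in X.\tag{2}$$

If $\Gamma(x,y)\le0$, then $\langle y^*,g_u(x)\rangle\le-\langle y^*,y\rangle$. Hence $\Lambda\subseteq\partial v(0)$. Evaluating (2) at a Slater point $x_0$ bounds $\langle y^*,e\rangle$ by a constant $c$. So $\Lambda$ is the projection of a closed subset of $\mathcal U\times[0,c]B$, and both $\Lambda$ and $\overline{\operatorname{conv}}\,\Lambda$ are compact.

Fix $y\in Y$. For small $t>0$ the constant map $ty$ lies in $\mathcal O$. Robust duality gives $(u_t,y_t^*)\in\mathcal U\times C^*$ with

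$$-\langle\bar x^*,x\rangle+\langle y_t^*,g_{u_t}(x)+ty\rangle\ \ge\ v(ty)\ \ge\ v(0)+t\langle\bar y^*,y\rangle\qquad\forall x\in X.$$

Taking $x=x_0$ shows that $\langle y_t^*,e\rangle$ stays bounded as $t\downarrow0$. Taking $x=\bar x$ gives $\langle y_t^*,y\rangle\ge\langle\bar y^*,y\rangle$. A cluster point of $(u_t,y_t^*)$ therefore yields $y^*\in\Lambda$ with $\langle y^*,y\rangle\ge\langle\bar y^*,y\rangle$.

Since $y$ was arbitrary, $\bar y^*\in\overline{\operatorname{conv}}\,\Lambda\subseteq\partial v(0)$. By Step 3, $\bar y^*$ is extreme in $\overline{\operatorname{conv}}\,\Lambda$. Milman's converse to the Krein–Milman theorem gives $\bar y^*\in\Lambda$. Finally, (2) at $x=\bar x$ gives $\langle\bar y^*,g_u(\bar x)\rangle\ge0$, so $\bar y^*\in M(\bar x)$. ■

The next result converts $(FC)$ into a topological statement.

**Proposition 4** *Let $K$ be a nonempty compact convex subset of a Hausdorff locally convex space, and let $M$ be the set of maximizers of a continuous convex function $\psi:K\to\mathbb R$. If $\operatorname{skel}_kK\subseteq M$, then $M$ is $(k-1)$-acyclic.*

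**Proof.** We may assume that $k\ge1$, $M\ne K$ and $\max\psi=0$. We first prove a finite-dimensional claim.

*Claim.* Let $Q\subseteq P$ be finite-dimensional compact convex sets. If $Q$ meets the relative interior of $P$ and misses $\operatorname{skel}_kP$, then $P\setminus Q$ is $(k-1)$-acyclic.

We may assume that $P$ is a convex body in $\mathbb R^m$ and $0\in Q\cap\operatorname{int}P$. Then $m>k$. Put $Q_0:=Q\cap\operatorname{bd}P$. Radial motion away from $0$ deformation retracts $P\setminus Q$ onto $\operatorname{bd}P\setminus Q_0$. If $Q_0=\emptyset$, this is a sphere of dimension $m-1\ge k$, and we are done.

Otherwise, let $P^\circ$ be the polar body and consider

$$J:=\{(p,\nu)\in Q_0\times P^\circ:\langle\nu,p\rangle=1\}.$$

Let $N\subseteq\operatorname{bd}P^\circ$ be the second projection of $J$. The map $J\to Q_0$ is onto and has convex fibres. The fibres of $J\to N$ are the convex sets $\{p\in Q:\langle\nu,p\rangle=1\}$. By (T1), $Q_0$ and $N$ have the same cohomology.

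For $\nu\in N$, the face $\{p\in P:\langle\nu,p\rangle=1\}$ meets $Q$, so its dimension is at least $k+1$. It generates the normal cone of $P^\circ$ at $\nu$, which therefore has dimension at least $k+2$. By (T4) with $r=m-k-2$,

$$\tilde H^i(Q_0)\cong\tilde H^i(N)=0\qquad\text{for }i\ge m-k-1.$$

By (T2), the manifold $\operatorname{bd}P\setminus Q_0$ has no reduced rational homology, and hence no reduced cohomology, in degrees at most $k-1$. This proves the claim.

Now let $\alpha\in\tilde H^j(M)$ with $j\le k-1$. By (T3), $\alpha$ is pulled back under a finite-rank map $\pi_0$ from an open set $O\supseteq\pi_0M$. By compactness, we can choose $\varepsilon>0$ with $\min\psi<-\varepsilon$ such that the compact convex set $Q_1:=\{\psi\le-\varepsilon\}$ satisfies

$$\pi_0(K\setminus Q_1)\subseteq O.$$

The compact sets $M$ and $Q_1$ are disjoint. Adjoining finitely many continuous functionals to $\pi_0$, we obtain a finite-rank map $\pi$ with $\pi M\cap\pi Q_1=\emptyset$.

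Put $P:=\pi K$ and $Q:=\pi Q_1$. By (1), $\operatorname{skel}_kP\subseteq\pi M$, so $Q$ misses $\operatorname{skel}_kP$. Moreover, $Q$ meets the relative interior of $P$: move slightly from a minimizer of $\psi$ towards a preimage in $K$ of a relative interior point. Finally, $\pi_0|_M$ factors as

$$M\xrightarrow{\ \pi\ }P\setminus Q\longrightarrow O,$$

where the second map drops the added coordinates. The claim gives $\alpha=0$. ■

We can now show that $(AC)$ is also necessary.

**Theorem 5** *Let the uncertainty be concave, and let $\mathcal O\subseteq\mathcal H_0$ be open. The following are equivalent:*

(i) *Robust duality holds for $g+h$ for every $h\in\mathcal O$.*

(ii) *$(AC)$ holds for $g+h$ for every $h\in\mathcal O$.*

(iii) *$(FC)$ holds for $g+h$ for every $h\in\mathcal O$.*

*Moreover, for all $h$ outside a nowhere dense subset of $\mathcal H_0$, robust duality for $g+h$ is equivalent to $(AC)$ for $g+h$.*

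**Proof.** "(ii) ⇒ (i)" is Theorem 2, and "(i) ⇒ (iii)" is Proposition 3.

"(iii) ⇒ (ii)." Absorb $h$ into $g$ and let $x\in\operatorname{bd}A$. The function $\psi(y^*):=\max_u\langle y^*,g_u(x)\rangle$ is continuous and convex on $K(x)$, and its set of maximizers is $M(x)$. By Proposition 4, $M(x)$ is $(n-2)$-acyclic. The fibres of $E(x)\to\mathcal U(x)$ are convex. By concavity, so are the fibres of $E(x)\to M(x)$. Thus (T1) gives

$$\tilde H^j(\mathcal U(x))\cong\tilde H^j(E(x))\cong\tilde H^j(M(x))\qquad\text{for all }j.$$

For the last assertion, let $\mathcal R\subseteq\mathcal H_0$ be the set of data for which robust duality holds. Condition $(AC)$ holds on $\operatorname{int}\mathcal R$ and fails outside $\mathcal R$. It is therefore enough to show that $\mathcal R$ is closed in $\mathcal H_0$.

Suppose that robust duality fails for some $h\in\mathcal H_0$, again absorbed into $g$, and let $x_0$ be a Slater point. By Proposition 1 and compactness, there are $p_1,\dots,p_l$ with

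$$\max_u\min_i\gamma_u(p_i)<0,\qquad \min\{\gamma(p):p\in\operatorname{conv}\{p_1,\dots,p_l\}\}\ge0 .$$

Replace each $p_i$ by $x_0+t(p_i-x_0)$, with $t>1$ close to $1$. The first inequality persists, and the second becomes strict by convexity. Both then survive the addition of any affine map whose values at the $p_i$ are small enough. By Proposition 1, robust duality fails near $h$. ■

**Remark 2** The exceptional set can be nonempty. Take $X=\mathbb R^2$, $C=\mathbb R^2_+$, $\mathcal U=[-1,1]$ and $g_u(x)=(x_1+u,\,x_1-u)$. Then $A=A_1$, so robust duality holds, although $\mathcal U(x)=\{-1,1\}$ on $\operatorname{bd}A$. By Theorem 5, arbitrarily small changes of the nominal data destroy robust duality here.

**Remark 3** Concavity was used only to compare $M(x)$ with $\mathcal U(x)$. For any compact $\mathcal U$, robust duality on an open set of data forces the sets $M(x)$ to be $(n-2)$-acyclic.

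## 4 Scalar, Semidefinite and Second-Order Cone Constraints

In this section the uncertainty is concave, $Y$ is Euclidean and $C$ is pointed. We call $g$ *universal* if robust duality holds for $g+h$ for every $h\in\mathcal H_0$.

A vector $z\in Y$ is an *upper bound at $x$* if $z-g_u(x)\in C$ for all $u$. Define the possibly empty sets $\mathcal U(x,z)$, $M(x,z)$ and $K(x,z)$ as before, with $g_u(x)-z$ in place of $g_u(x)$. Any value $h(x)=-z$ is realized by some $h\in\mathcal H_0$: prescribe also $h(x_0)=-te$, with $x_0\neq x$ and $t$ large. By Theorem 5, universality is therefore equivalent to each of the following, required for all $x$ and all upper bounds $z$ at $x$:

$$\mathcal U(x,z)\text{ is empty or }(n-2)\text{-acyclic};\tag{3}$$

$$\text{every face of }K(x,z)\text{ of dimension less than }n\text{ lies in }M(x,z).\tag{4}$$

The proof of Theorem 5 also shows that (4) implies (3) for each individual pair $(x,z)$.

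A scenario $\bar u$ *dominates at $x$* if $g_{\bar u}(x)$ is an upper bound at $x$. In that case $M(x,z)=\{y^*\in B:\langle y^*,g_{\bar u}(x)-z\rangle=0\}$ is convex, so (3) and (4) hold at $x$ for every $z$.

**Lemma 6** *At each $x$ there is an upper bound $z$ such that $K(x,z)$ meets $\operatorname{int}C^*$. If $M(x,z)$ is convex for this $z$, then some scenario dominates at $x$.*

**Proof.** Fix $y_0^*\in B\cap\operatorname{int}C^*$. The upper bounds form a nonempty closed subset of a translate of $C$, so $y_0^*$ attains its minimum over them at some $z$.

Suppose that $y_0^*\notin K(x,z)$. By separation, and after adding a multiple of $e$, we find $w$ with

$$\langle y_0^*,w\rangle<0<\langle y^*,w\rangle\qquad\forall y^*\in K(x,z).$$

The function $\max_u\langle y^*,g_u(x)-z\rangle$ is negative on the compact set $\{y^*\in B:\langle y^*,w\rangle\le0\}$. Hence $z+\varepsilon w$ is an upper bound for small $\varepsilon>0$, contrary to minimality.

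If $M(x,z)$ is convex, it contains $y_0^*$. Then $\langle y_0^*,z-g_u(x)\rangle=0$ for some $u$, which forces $z=g_u(x)$. ■

**Corollary 7** (a) *If $\dim Y\le n$, then $g$ is universal if and only if at every $x$ some scenario dominates.*

(b) *If $C=\mathbb R^m_+$, then $g$ is universal if and only if, at every $x$, any $\min\{m,n\}$ components of $u\mapsto g_u(x)$ have a common maximizer.*

**Proof.** In (a), condition (4) says that $K(x,z)=M(x,z)$, and Lemma 6 applies. In (b), $K(x,z)$ is the face of the simplex $B$ spanned by the indices $i$ with $z_i=\max_u g_u(x)_i$. Every index set occurs, so (4) is the stated condition. ■

For matrix inequalities, two decision variables already impose a strong restriction.

**Theorem 8** *Let $n\ge2$, and let $C$ be the positive semidefinite cone in the space of real symmetric $m\times m$ matrices. Then $g$ is universal if and only if, for every $x$:*

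(a) *the function $\varphi_x(\xi):=\max_{u}\xi^Tg_u(x)\xi$ is a quadratic form on $\mathbb R^m$;*

(b) *for each subspace $L\subseteq\mathbb R^m$ whose dimension $r$ satisfies $r(r+1)/2\le n$, a single $u$ attains this maximum for all $\xi\in L$.*

**Proof.** Take $e=I$. The faces of $B$ are the sets $B_L$ of matrices in $B$ with range in a subspace $L$. If $\dim L=r\ge1$, then $\dim B_L=r(r+1)/2-1$; compare [16]. For an upper bound $z$ at $x$, put

$$\Sigma:=\{\xi:\xi^Tz\xi=\varphi_x(\xi)\}=\bigcup_u\ker(z-g_u(x)).$$

A matrix in $B$ lies in $M(x,z)$ exactly when its range lies in one of these kernels. Hence

$$K(x,z)=\operatorname{conv}\{\xi\xi^T:\xi\in\Sigma,\ \|\xi\|=1\}.$$

Suppose that $g$ is universal. We claim that $\Sigma$ is a subspace. If it is not, some plane $L\not\subseteq\Sigma$ is spanned by two vectors of $\Sigma$. The face $B_L$ is a disc. The face $K(x,z)\cap B_L$ of $K(x,z)$ is the convex hull of a closed proper subset of its boundary circle, with at least two points. It therefore has a one-dimensional face. The midpoint of that face has range $L$ and lies in $M(x,z)$ by (4). Thus $L\subseteq\Sigma$, a contradiction.

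For the $z$ of Lemma 6, $\Sigma$ spans $\mathbb R^m$, so $\Sigma=\mathbb R^m$. This proves (a). It also gives $K(x,z)=B$, and (4) then yields (b).

Conversely, assume (a) and (b), and write $\varphi_x(\xi)=\xi^Tz_0\xi$. Every upper bound satisfies $z\succeq z_0$. Hence $\Sigma=\ker(z-z_0)$ and $K(x,z)=B_\Sigma$, and (b) gives (4). ■

We turn to ellipsoidal uncertainty. Let $\mathcal U$ be the Euclidean unit ball of $\mathbb R^p$, and let $g_u(x)=G(x)u$, where the linear map $G(x):\mathbb R^p\to Y$ is continuous and affine in $x$.

Call a linear map $G:\mathbb R^p\to Y$ *scalar* if $Gu=\langle c,u\rangle w$ for some $c\in\mathbb R^p$ and $w\in C$. Equivalently, $G^T(C^*)$ lies in a ray from the origin. Since a nonzero linear function has a unique maximizer on the ball, $G(x)$ is scalar exactly when some scenario dominates at $x$.

**Lemma 9** *Let $C=\{(b,t):\|b\|\le t\}$ be a second-order cone, and suppose that $G(x)u=(Pu,\langle q,u\rangle)$ is not scalar. Then the largest eigenvalue $\lambda$ of $W:=P^TP-qq^T$ is positive. If $\mu$ is its multiplicity, every nonempty $\mathcal U(x,z)$ is a point or a sphere of dimension $\mu-1$, and a sphere occurs for some $z$.*

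**Proof.** If $\lambda\le0$, the range of $G(x)$ is a subspace contained in $C\cup(-C)$. Its dimension is then at most one, and $G(x)$ is scalar. So $\lambda>0$.

Let $z=(b,t)$ be an upper bound with $\mathcal U(x,z)\ne\emptyset$. Then $\mathcal U(x,z)$ is the set of maximizers on the ball of

$$\theta(u):=\|b-Pu\|^2-(t-\langle q,u\rangle)^2,$$

and the maximum is $0$. Let $\bar u$ be a maximizer. The optimality conditions for the trust region problem [15] give $\|\bar u\|=1$ and $\nabla\theta(\bar u)=2\tau\bar u$ for some $\tau\ge\lambda$. Consequently,

$$\theta(u)=-(u-\bar u)^T(\tau I-W)(u-\bar u)-\tau(1-\|u\|^2).$$

So $\mathcal U(x,z)$ is the intersection of the unit sphere with $\bar u+\ker(\tau I-W)$. This is a point or a sphere of dimension $\mu-1$.

If it were a point for the $z$ of Lemma 6, then $M(x,z)$ would be convex, and $G(x)$ would be scalar. ■

**Theorem 10** *Let $n\ge3$, and let $C$ be a finite product of half-lines, second-order cones and real positive semidefinite cones. The ellipsoidal model $g_u(x)=G(x)u$ is universal if and only if, at every $x$, one of the following holds:*

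(a) *$G(x)$ is scalar.*

(b) *$G(x)$ has only one nonzero block, this is a second-order cone block $u\mapsto(Pu,\langle q,u\rangle)$, and the largest eigenvalue of $P^TP-qq^T$ is positive and has multiplicity at least $n$.*

**Proof.** The set $\mathcal U(x,z)$ is the union of the active sets of the blocks. In case (a), a scenario dominates, so (3) holds. In case (b), each zero block contributes either no scenario or the whole ball. Thus (3) follows from Lemma 9, since $S^{\mu-1}$ is $(n-2)$-acyclic exactly when $\mu\ge n$.

Conversely, let $g$ be universal. Any block can be made inactive by choosing its upper bound deep inside its cone. By (3), each block is therefore universal on its own. Fix $x$, and write $G_i$, $B_i$ and $e_i$ for the data of block $i$.

Suppose first that just one block is nonzero. For a half-line, (a) holds. For a second-order cone, Lemma 9 and (3) give (a) or (b). For a semidefinite cone, Theorem 8(b) applies to planes, because $n\ge3$. Hence any two nonzero vectors of the form $G_i^T(\xi\xi^T)$ have the same direction, and (a) holds.

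Now suppose that at least two blocks are nonzero. Let $y_i^*$ be an exposed point of $B_i$ with $G_i^Ty_i^*\ne0$. Choose $w$ such that $\langle\cdot,w\rangle$ is nonnegative on $B_i$ and vanishes there only at $y_i^*$. For $t>0$ put

$$z_i(t):=tw+s(t)e_i,\qquad s(t):=\max_{y^*\in B_i}\{\|G_i^Ty^*\|-t\langle y^*,w\rangle\}.$$

Then $z_i(t)$ is an upper bound for block $i$, and its active multipliers are the maximizers in the definition of $s(t)$. These converge to $y_i^*$ as $t\to\infty$. The corresponding nonempty sets of active scenarios thus shrink to the point $G_i^Ty_i^*/\|G_i^Ty_i^*\|$.

Do this in two different blocks, keeping the others inactive. By (3), the union of the two active sets is connected, so the two limit points coincide. Each $B_i$ is the closed convex hull of its exposed points, so every nonzero block has an exposed point with nonzero image. It follows that all nonzero images of exposed points have one common direction. Hence $G(x)^T(C^*)$ lies in a ray, which is (a). ■

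**Remark 4** Consider a single constraint $\|(F+\Delta)x+b+\delta\|\le\langle c,x\rangle+d$ on $\mathbb R^n$, with $m$ rows and $\|(\Delta,\delta)\|_F\le1$. Here $q=0$ and $PP^T=(1+\|x\|^2)I_m$, so $\mu=m$. By Lemma 9, robust duality holds for all strictly feasible $(F,b,c,d)$ if and only if $m\ge n$. Eigenvalue multiplicities are known to give sufficient conditions for exact relaxations of extended trust region problems [12]. In the present problem the multiplicity condition is also necessary.

**Remark 5** Theorem 10 fails for $n=2$. Let $G$ be constant, with $\xi\mapsto G^T(\xi\xi^T)$ equal to the quadratic Hopf map $\mathbb R^4\to\mathbb R^3$. Then $\varphi_x(\xi)=\|\xi\|^2$. By Theorem 8, this nonscalar semidefinite model is universal in two variables.

## 5 Best Approximation under Coupled Uncertainty

Let $X=L^2[0,1]$, and let $\mathcal U\subseteq(X\times\mathbb R)^m$ be nonempty, convex and weakly compact. We write its elements as $(a_i,\beta_i)_{i=1}^m$, and we do not assume that it is a product. Choosing nominal data amounts to choosing a translate $\mathcal V$ of $\mathcal U$. For the best approximation of $w\in X$, the duality relation reads

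$$\begin{aligned}&\min\Big\{\tfrac12\|x-w\|^2:\ \langle a_i,x\rangle\le\beta_i,\ i=1,\dots,m,\ \ \forall (a_i,\beta_i)_i\in\mathcal V\Big\}\\&\qquad=\max_{(a_i,\beta_i)_i\in\mathcal V,\ \lambda\in\mathbb R^m_+}\Big\{-\tfrac12\Big\|\sum_i\lambda_ia_i\Big\|^2+\sum_i\lambda_i\big(\langle a_i,w\rangle-\beta_i\big)\Big\}.\end{aligned}\tag{5}$$

In [6] this was obtained for $w=0$ and products of compact convex sets, under a Slater condition. The next theorem identifies exactly which couplings preserve it.

**Theorem 11** *The following are equivalent:*

(i) *Equality (5) holds for every $w\in X$ and every translate $\mathcal V$ of $\mathcal U$ that admits a Slater point.*

(ii) *For every $x\in X$, one element of $\mathcal U$ maximizes all the functions $\langle a_i,x\rangle-\beta_i$, $i=1,\dots,m$, simultaneously.*

**Proof.** Give $\mathcal U$ the weak topology, and put $C=\mathbb R^m_+$ and $g_u(x)=(\langle a_i,x\rangle-\beta_i)_i$. Since $\mathcal U$ is bounded, $g$ is jointly continuous. By Corollary 7(a), statement (ii) says that $g$ is universal.

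Universality gives (i). Indeed, the projection of $w$ onto $A$ exists, and the right-hand side of (5) is $(ODP)$ with the inner infimum evaluated.

Conversely, assume (i), fix a translate with a Slater point, and let $x^*\in N_A(\bar x)$. Then $\bar x$ is the projection of $w:=\bar x+x^*$ onto $A$. By (5) and weak duality, it is also the projection of $w$ onto some $A_u$, so $x^*\in N_{A_u}(\bar x)$. Thus $(RBCQ)$ holds for every such translate, and $g$ is universal by Proposition 1. ■

For example, (ii) holds when the error in each row is the sum of an error shared by all rows and an independent error of its own. For $m\ge2$ it fails under the joint bound $\sum_i\|a_i\|^2\le1$ with $\beta_i=0$, so (5) then fails for some strictly feasible nominal data and some $w$.
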